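\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\cN{{\cal N}}
\def\cL{{\cal L}}
\def\cF{{\cal F}}
\def\E{\mathbb{E}}
\def\bp{\noindent{\it Proof.}\ }
\def\ep{\hfill $\Box$}

\begin{document}

\title{A Short Convergence Proof for Utility-Optimal CSMA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Yi, Prouti\`ere, Chiang and Poor derived the convergence of an adaptive CSMA algorithm from the theory of stochastic approximation with controlled Markov noise. We give a direct proof from one coupling and one drift inequality. In their collision-free continuous-time model, the virtual queues and the throughputs converge almost surely for all deterministic nonnegative step sizes that are square-summable but not summable. The limit solves their entropy-regularized utility problem if and only if the range allowed for the queue weights contains the optimal multipliers, and their bound on the utility gap then holds. This condition replaces a hypothesis printed in their theorem, which a three-link example shows to be insufficient.
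\end{abstract}

\section{Model and Algorithm}

\subsection{Network model and utility problem}

Let $\cL$ be a set of $L$ saturated wireless links, some pairs of which interfere. A schedule is a set of links no two of which interfere. We identify it with its indicator vector $m$, and write $\cN\subset\{0,1\}^L$ for the set of all schedules. An active link is served at rate $1$. The utility function $U$ is increasing, strictly concave and differentiable, with $U(0)=-\infty$ allowed. Let $\overline\gamma$ be the throughput vector that solves
\begin{equation}\label{eq:num}
\max\ \sum_{l\in\cL}U(\gamma_l)\quad\text{s.t.}\quad 0\le\gamma\le\sum_{m\in\cN}\pi_m m,\quad \pi\text{ a probability distribution on }\cN.
\end{equation}

Jiang and Walrand \cite{JW} proposed to approach $\overline\gamma$ by letting each link tune its own CSMA back-off rate. Liu et al.\ \cite{LYPCP} stated an almost sure convergence theorem for an extension of that algorithm, with update intervals of fixed length. Their proof interpolates the iterates, invokes Borkar's averaging theorem \cite{Borkar} to reach an o.d.e., analyzes this o.d.e., and returns to the iterates through \cite{Benaim}. The theory of controlled Markov noise also underlies \cite{PYLC,JWcoll}. The direct proofs in \cite{JWcdc,JSSW} split the noise into a martingale and a bias, and make the bias small by lengthening the update intervals, which changes the algorithm.

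Among general results, the closest direct argument we know is that of Atchad\'e, Fort and Moulines \cite[Theorem~4]{AFM}. It goes through the Poisson equation of the Markov chain, and assumes a Lipschitz drift and step sizes of bounded variation. Recent treatments of projected schemes use differential inclusions and non-increasing step sizes \cite{PB}, or the Poisson equation and the Skorokhod map \cite{SBM}.

The proof below uses no o.d.e., Poisson equation or ergodic theorem. The only probabilistic limit theorem it quotes is the convergence of $L^2$-bounded martingales. It needs no Lipschitz condition on the drift and no regularity of the step sizes. Its devices are known, and we claim only their assembly into a short proof. Comparison with a chain whose parameter was frozen a fixed time earlier is the method of Roberts and Rosenthal \cite{RR} for adaptive Monte Carlo, and the coupling is of Doeblin's type. Conditioning on a delayed past appears, for uncontrolled noise, in \cite{RNV,DAJJ}, and the splitting into interleaved martingales in \cite{DAJJ}. Adding the tail of a noise series to a Lyapunov function is standard \cite{KY}. The dual function comes from \cite{JW,LYPCP}.

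\subsection{The adaptive CSMA algorithm}

Under CSMA$(\lambda_l,\mu)$, an inactive link $l$ with no active interferer starts to transmit at rate $\lambda_l$, that is, after an exponential back-off. There are no collisions. Transmissions last either an exponential time of mean $\mu$ or exactly $\mu$. The description in \cite{LYPCP} admits both readings, so we cover both.

When the rates are held fixed at $\lambda_l=e^{\nu_l}/\mu$, the network has a stationary regime in which the law and the mean of the schedule are
\begin{equation}\label{eq:gibbs}
\pi^\nu_m=\frac{e^{\nu\cdot m}}{Z(\nu)},\qquad s(\nu)=\sum_{m\in\cN}\pi^\nu_m m=\nabla\log Z(\nu),\qquad\text{where } Z(\nu)=\sum_{m\in\cN}e^{\nu\cdot m}.
\end{equation}
This is classical. For exponential durations it is the detailed balance relation $\lambda_l\pi^\nu_m=\pi^\nu_{m\cup\{l\}}/\mu$. For fixed durations, the state also records the remaining transmission times, which in the stationary regime are independent and uniform on $(0,\mu]$ given $m$. The same relation then balances the starts and the completions on each link (see \cite{VBLP} for general durations).

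Slot $t$ is the time interval $[t,t+1)$, and link $l$ keeps a virtual queue $q_l[t]$.

\smallskip\noindent
\textbf{Algorithm 1} \cite{LYPCP}\textbf{.}
\begin{enumerate}
\item In slot $t$, link $l$ uses the rate $\lambda_l[t]=e^{W(q_l[t])}/\mu$ and measures the time $S_l[t]\in[0,1]$ for which it is active.
\item With $g(x)=U'^{-1}(x/V)$, it then sets
\[
q_l[t+1]=\Big[q_l[t]+\frac{b[t]}{W'(q_l[t])}\big(g(W(q_l[t]))-S_l[t]\big)\Big]_{q^{\min}}^{q^{\max}}.
\]
\end{enumerate}

Here $V>0$, the step sizes $b[t]\ge0$ are deterministic, and the bracket denotes truncation to $[q^{\min},q^{\max}]$, where $0<q^{\min}<q^{\max}$. The weight function $W:\mathbb{R}^+\to\mathbb{R}^+$ is strictly increasing and continuously differentiable. For the update to be defined, we must have $W'(q)>0$ and $W(q)/V$ in the range of $U'$ for all $q\in[q^{\min},q^{\max}]$, and we assume this throughout.

We will work with the weights $\nu_l[t]=W(q_l[t])$. For $t\ge1$, the vector $\nu[t]$ lies in the box $K=[\nu^{\min},\nu^{\max}]^L$, where $\nu^{\min}=W(q^{\min})$ and $\nu^{\max}=W(q^{\max})$. The function $g$ is continuous and strictly decreasing on $[\nu^{\min},\nu^{\max}]$. We apply $g$ and $W$ to vectors coordinatewise.

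\section{Convergence Proof}

The obstacle is that, given the past, $S[t]$ is a biased estimate of $s(\nu[t])$, because the network does not reach equilibrium within one slot. If we condition instead on what was known $k$ slots earlier, the bias is small. It need not be summable, or even tend to zero. It only has to be smaller than the drift outside a given neighborhood of the limit, and a fixed $k$ achieves this.

Write $\gamma[t]=\frac1t\sum_{i<t}S[i]$ for the throughputs up to time $t$, and $H(\pi)=-\sum_m\pi_m\log\pi_m$ for the entropy.

\medskip
\begin{theorem}\label{th:main}
Suppose that $\sum_t b[t]=\infty$ and $\sum_t b[t]^2<\infty$.

(i) There is a deterministic vector $q^\star$ such that, from every initial condition, Algorithm~1 satisfies
\[
q[t]\to q^\star\quad\text{and}\quad\gamma[t]\to\gamma^\star\quad\text{almost surely},
\]
where $\gamma^\star=s(\nu^\star)$ and $\nu^\star=W(q^\star)$.

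(ii) The pair $(\gamma^\star,\pi^{\nu^\star})$ solves
\begin{equation}\label{eq:reg}
\max\ V\sum_{l\in\cL}U(\gamma_l)+H(\pi)\quad\text{under the constraints of (\ref{eq:num})}
\end{equation}
if and only if
\begin{equation}\label{eq:A}
\text{some $\nu\in K$ satisfies $\nu_l=VU'(s_l(\nu))$ for all $l\in\cL$.}\tag{A}
\end{equation}
In that case,
\begin{equation}\label{eq:gap}
0\le\sum_{l\in\cL}\big(U(\overline\gamma_l)-U(\gamma^\star_l)\big)\le\frac{\log|\cN|}{V}.
\end{equation}
\end{theorem}
\medskip

Condition (A) says that the Lagrange multipliers of (\ref{eq:reg}) lie in $K$. Theorem~1 of \cite{LYPCP} asserts the convergence, the optimality for (\ref{eq:reg}) and the bound (\ref{eq:gap}) under the hypothesis $V\le W(q^{\max})/U'(1)$, which its proof uses only to infer (A). That inference is incorrect, and the statement as printed is false (Section~III). By (ii), the theorem above covers every choice of parameters for which the printed conclusion is true.\footnote{To our recollection, the journal version \cite{journal} assumes a condition of the form (A). We claim no novelty for the condition.}

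\medskip
\bp We first bound the delayed bias, then prove (i), and finally (ii). The symbol $o(1)$ denotes a term bounded by a deterministic sequence that tends to $0$ as $t\to\infty$. This sequence may depend on the delay $k$, which is always fixed, and we only consider $t>k$.

\smallskip\noindent
\underline{Step 1.} Continue $W$ affinely outside $[q^{\min},q^{\max}]$, so that $W'$ is uniformly continuous and bounded away from $0$ on $\mathbb{R}$. By the mean value theorem,
\[
W\big(q+b[t]h/W'(q)\big)=W(q)+b[t](h+o(1)),
\]
uniformly in $q$ and in bounded $h$. Since $W$ is increasing, it turns truncation of the queues into the Euclidean projection $\Pi$ onto $K$. Hence
\begin{equation}\label{eq:rec}
\nu[t+1]=\Pi\Big(\nu[t]+b[t]\big(g(\nu[t])-S[t]+o(1)\big)\Big).
\end{equation}
In particular, as $b[t]\to0$,
\begin{equation}\label{eq:slow}
\max_{t-k\le i\le t+1}\|\nu[i]-\nu[t-k]\|=o(1).
\end{equation}

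We drive the network by independent Poisson processes. Let $\Lambda=e^{\nu^{\max}}/\mu$. Each link receives \emph{start marks} at rate $\Lambda$, with independent labels uniform on $[0,\Lambda]$. A start mark on $l$ begins a transmission if its label is at most the current $\lambda_l$ and neither $l$ nor any of its interferers is active. With exponential durations, each link also receives \emph{stop marks} at rate $1/\mu$, which end its current transmission, if any. Let $\cF_t$ be generated by the initial condition and the marks before time $t$. Then $\nu[t]$ is $\cF_t$-measurable and $S[t]$ is $\cF_{t+1}$-measurable.

\medskip
\begin{lemma}[Delayed averaging]\label{lem:avg}
For every $\epsilon>0$ there are integers $k$ and $t_0$ such that, almost surely,
\[
\big\|\E\big[S[t]\,\big|\,\cF_{t-k}\big]-s(\nu[t-k])\big\|\le\epsilon\qquad\text{for all } t\ge t_0.
\]
\end{lemma}
\medskip

To see this, condition on $\cF_{t-k}$. At time $t-k$, start a second network whose rates stay frozen at $\lambda[t-k]$. Draw its initial state from its stationary law, independently of the later marks, and drive it by the same marks as the real network. By stationarity, its mean service in slot $t$ is $s(\nu[t-k])$.

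Cut the slots $t-k,\dots,t-1$ into $\lfloor k/d\rfloor$ disjoint blocks of $d=\lceil\mu\rceil$ consecutive slots, ignoring any remainder. Call a block \emph{clearing} if it contains no start mark and, in the exponential case, at least one stop mark on every link. The blocks are clearing independently, with a probability $p>0$ that depends only on $L,\Lambda,\mu$. At the end of a clearing block both networks are empty.

Once the networks are in the same state, they can be separated only by a start mark, on some link $l$, whose label lies between the frozen rate and the current rate of $l$. By (\ref{eq:slow}), up to time $t+1$ such a label is within $\eta_t$ of $\lambda_l[t-k]$, for a deterministic $\eta_t\to0$. The mean number of marks in $[t-k,t+1)$ with labels in these intervals is at most $2L(k+1)\eta_t$. So the networks agree throughout slot $t$, except with conditional probability at most
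\[
(1-p)^{\lfloor k/d\rfloor}+2L(k+1)\eta_t.
\]
Both service vectors lie in $[0,1]^L$, so their means differ in norm by at most $\sqrt L$ times this bound. Choosing first $k$ and then $t_0$ proves Lemma~\ref{lem:avg}.

Given $k$, put $\xi[t]=S[t]-\E[S[t]\mid\cF_{t-k}]$. For any $\cF_{t-k}$-measurable vectors $u[t]$,
\begin{equation}\label{eq:mart}
\sum_t\E\|u[t]\|^2<\infty\quad\Longrightarrow\quad\sum_t u[t]\cdot\xi[t]\ \text{ converges almost surely.}
\end{equation}
Indeed, the term of index $t$ is $\cF_{t+1}$-measurable, has mean zero given $\cF_{t-k}$, and is at most $\sqrt L\,\|u[t]\|$ in absolute value. Along each of the $k+1$ residue classes modulo $k+1$, the partial sums therefore form an $L^2$-bounded martingale.

\smallskip\noindent
\underline{Step 2.} On $K$, define
\[
D(\nu)=\log Z(\nu)-\sum_{l\in\cL}\int_{\nu^{\min}}^{\nu_l}g(x)\,dx,\qquad\text{so that}\quad\nabla D=s-g.
\]
Since $\log Z$ is convex and $g$ is strictly decreasing, $D$ is strictly convex. Let $\nu^\star$ be its unique minimizer on $K$, and set $q^\star=W^{-1}(\nu^\star)$ and $\Phi[t]=\frac12\|\nu[t]-\nu^\star\|^2$.

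Fix $\delta>0$. By compactness, there is $c>0$ such that $D(\nu)-D(\nu^\star)\ge3c$ whenever $\nu\in K$ and $\frac12\|\nu-\nu^\star\|^2\ge\delta$. Take $k$ from Lemma~\ref{lem:avg} with $\epsilon=c/\mathrm{diam}(K)$. Abbreviate $\theta=\nu[t-k]$, and put $\zeta[t]=b[t]\,(\nu^\star-\theta)\cdot\xi[t]$. For large $t$,
\begin{align}
\Phi[t+1]-\Phi[t]&\le b[t]\big((\nu^\star-\theta)\cdot(S[t]-g(\theta))+o(1)\big)\nonumber\\
&\le b[t]\big((\nu^\star-\theta)\cdot\nabla D(\theta)+2c\big)+\zeta[t]\nonumber\\
&\le b[t]\big(D(\nu^\star)-D(\theta)+2c\big)+\zeta[t].\label{eq:drift}
\end{align}
For the first line, drop $\Pi$ from (\ref{eq:rec}), since it does not increase the distance to $\nu^\star$. Then expand the square and replace $\nu[t]$ by $\theta$ in the cross term, using (\ref{eq:slow}) and the uniform continuity of $g$. The second line follows from Lemma~\ref{lem:avg}, and the third from convexity.

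By (\ref{eq:mart}), the series $\sum_t\zeta[t]$ converges almost surely. Thus $\Psi[t]=\Phi[t]+\sum_{i\ge t}\zeta[i]$ is well defined and $\Psi[t]-\Phi[t]\to0$. If $\Phi[t-k]\ge\delta$, then (\ref{eq:drift}) gives $\Psi[t+1]\le\Psi[t]-c\,b[t]$. If $\Phi[t-k]<\delta$, then (\ref{eq:slow}) gives $\Phi[t+1]\le\delta+o(1)$. So almost surely, for all large $t$,
\[
\Psi[t+1]\le\max\big\{2\delta,\ \Psi[t]-c\,b[t]\big\}.
\]
As $\sum_t b[t]=\infty$, the sequence $\Psi$ falls to $2\delta$ or below, and then stays there. Hence $\limsup_t\Phi[t]\le2\delta$ almost surely. Taking $\delta=1,\frac12,\frac13,\dots$, we obtain $\nu[t]\to\nu^\star$, and so $q[t]\to q^\star$, almost surely.

For the throughputs, take any $\epsilon>0$ and the corresponding $k$. By Lemma~\ref{lem:avg} and the continuity of $s$, we have $\limsup_t\|S[t]-\xi[t]-\gamma^\star\|\le\epsilon$. By (\ref{eq:mart}), each coordinate of $\sum_t\xi[t]/t$ converges almost surely, so the averages of the $\xi[t]$ tend to $0$ by Kronecker's lemma. Therefore $\limsup_t\|\gamma[t]-\gamma^\star\|\le\epsilon$ almost surely. This proves (i).

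\smallskip\noindent
\underline{Step 3.} Suppose that (A) holds. The point it provides is a zero of $\nabla D$ in $K$, hence equals $\nu^\star$. Thus $\nu^\star_l=VU'(\gamma^\star_l)$ for all $l$. Write $\pi^\star=\pi^{\nu^\star}$, and let $(\gamma,\pi)$ be feasible. The concavity of $U$ gives
\[
V\sum_l U(\gamma_l)-\nu^\star\cdot\gamma\le V\sum_l U(\gamma_l^\star)-\nu^\star\cdot\gamma^\star,
\]
while $\nu^\star\ge0$ and Jensen's inequality give
\begin{equation}\label{eq:ent}
H(\pi)+\nu^\star\cdot\gamma\le\sum_{m:\pi_m>0}\pi_m\log\frac{e^{\nu^\star\cdot m}}{\pi_m}\le\log Z(\nu^\star)=H(\pi^\star)+\nu^\star\cdot\gamma^\star.
\end{equation}
Adding the two inequalities shows that $(\gamma^\star,\pi^\star)$ solves (\ref{eq:reg}). Comparing it with an optimal pair for (\ref{eq:num}), and using $0\le H\le\log|\cN|$, gives the upper bound in (\ref{eq:gap}). The lower bound holds because $\gamma^\star$ is feasible for (\ref{eq:num}).

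Conversely, suppose that $(\gamma^\star,\pi^\star)$ solves (\ref{eq:reg}). Move a mass $x$ from the empty schedule to $\{l\}$, and add $x$ to $\gamma^\star_l$. The pair remains feasible for small $x$ of either sign, so the derivative of the objective at $x=0$ vanishes. This derivative is
\[
VU'(\gamma^\star_l)-\log\big(\pi^\star_{\{l\}}/\pi^\star_{\emptyset}\big)=VU'(\gamma^\star_l)-\nu^\star_l.
\]
Hence (A) holds with $\nu=\nu^\star$. \ep

\section{Truncation levels vs.\ optimality}

We finish with two remarks on (A), neither of which was used above. First, the hypothesis $VU'(1)\le\nu^{\max}$ of \cite{LYPCP} cannot replace it. The inequality $\gamma_l\le1$ bounds the multiplier $VU'(\gamma_l)$ by $VU'(1)$ from below, not from above.

For a counterexample, take three links in a line, so that the schedules are $\emptyset,\{1\},\{2\},\{3\},\{1,3\}$. Let $U=\log$, $W(x)=x$, $V=4$ and $[q^{\min},q^{\max}]=[4,5]$. The printed hypothesis holds. For every $\nu\in K$ we have $s_2(\nu)\le e^{\nu_2-\nu_1-\nu_3}\le e^{-3}$, so any $\gamma\le s(\nu)$ has total utility at most $-3$. The feasible vector $(\frac12,\frac12,\frac12)$ has total utility $-3\log2$. The gap is therefore at least $3-3\log2>0.9$, whereas $\log|\cN|/V=(\log5)/4<0.41$.

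Second, (A) can be ensured without knowing the multipliers. With $a=1/(2L)$, and under the standing assumptions of Section~I, it suffices that
\begin{equation}\label{eq:suff}
\nu^{\min}\le VU'(1)\qquad\text{and}\qquad\nu^{\max}>2\log|\cN|+2LV\big(U(1)-U(a)\big).
\end{equation}
This is a multiplier bound of the usual Slater type. To check it, note that $\partial_lD(\nu^\star)$ has the sign of $\nu^\star_l-VU'(\gamma^\star_l)$. If this sign were positive, minimality would force $\nu_l^\star=\nu^{\min}\le VU'(1)\le VU'(\gamma_l^\star)$, a contradiction. Hence $0\le\nu^\star_l\le VU'(\gamma^\star_l)$. It follows that $\nu^\star_l(\gamma^\star_l-a)\le V(U(1)-U(a))$, trivially if $\gamma_l^\star\le a$ and by concavity otherwise. With $M=\max_l\nu^\star_l$, the equality in (\ref{eq:ent}) now gives
\[
M\le\log Z(\nu^\star)\le\log|\cN|+LV\big(U(1)-U(a)\big)+M/2.
\]
So $M<\nu^{\max}$, and no partial derivative of $D$ at $\nu^\star$ can be negative either. Thus $\nabla D(\nu^\star)=0$, which is (A). For $U=\log$, condition (\ref{eq:suff}) reads $\nu^{\min}\le V$ and $\nu^{\max}>2\log|\cN|+2LV\log(2L)$.

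\begin{thebibliography}{99}

\bibitem{JW} L.~Jiang and J.~Walrand, ``A distributed CSMA algorithm for throughput and utility maximization in wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~18, 2010.

\bibitem{LYPCP} J.~Liu, Y.~Yi, A.~Prouti\`ere, M.~Chiang, and H.~V. Poor, ``Convergence and tradeoff of utility-optimal CSMA,'' arXiv:0902.1996, 2009.

\bibitem{Borkar} V.~S. Borkar, ``Stochastic approximation with `controlled Markov' noise,'' \emph{Systems Control Lett.}, vol.~55, 2006.

\bibitem{Benaim} M.~Bena\"{\i}m, ``A dynamical system approach to stochastic approximations,'' \emph{SIAM J. Control Optim.}, vol.~34, 1996.

\bibitem{PYLC} A.~Prouti\`ere, Y.~Yi, T.~Lan, and M.~Chiang, ``Resource allocation over network dynamics without timescale separation,'' in \emph{Proc. IEEE INFOCOM}, 2010.

\bibitem{JWcoll} L.~Jiang and J.~Walrand, ``Approaching throughput-optimality in distributed CSMA scheduling algorithms with collisions,'' arXiv:1011.3594, 2010.

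\bibitem{JWcdc} L.~Jiang and J.~Walrand, ``Convergence and stability of a distributed CSMA algorithm for maximal network throughput,'' in \emph{Proc. IEEE CDC}, 2009.

\bibitem{JSSW} L.~Jiang, D.~Shah, J.~Shin, and J.~Walrand, ``Distributed random access algorithm: Scheduling and congestion control,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~6182--6207, 2010.

\bibitem{AFM} Y.~F. Atchad\'e, G.~Fort, and E.~Moulines, ``On perturbed proximal gradient algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.

\bibitem{PB} A.~K. Paul and S.~Bhatnagar, ``Stochastic mirror descent under iterate-dependent Markov noise: Analysis in the asymptotic and finite time regimes,'' arXiv:2605.15538, 2026.

\bibitem{SBM} R.~Singh, V.~S. Borkar, and E.~Moulines, ``Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise,'' arXiv:2609.34791, 2026.

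\bibitem{RR} G.~O. Roberts and J.~S. Rosenthal, ``Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms,'' \emph{J. Appl. Probab.}, vol.~44, 2007.

\bibitem{RNV} S.~Sundhar Ram, A.~Nedi\'c, and V.~V. Veeravalli, ``Incremental stochastic subgradient algorithms for convex optimization,'' \emph{SIAM J. Optim.}, vol.~20, 2009.

\bibitem{DAJJ} J.~C. Duchi, A.~Agarwal, M.~Johansson, and M.~I. Jordan, ``Ergodic mirror descent,'' \emph{SIAM J. Optim.}, vol.~22, 2012.

\bibitem{KY} H.~J. Kushner and G.~G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.

\bibitem{VBLP} P.~M. van de Ven, S.~C. Borst, J.~S.~H. van Leeuwaarden, and A.~Prouti\`ere, ``Insensitivity and stability of random-access networks,'' \emph{Perform. Eval.}, vol.~67, 2010.

\bibitem{journal} J.~Liu, Y.~Yi, A.~Prouti\`ere, M.~Chiang, and H.~V. Poor, ``Towards utility-optimal random access without message passing,'' \emph{Wireless Commun. Mobile Comput.}, vol.~10, 2010.

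\end{thebibliography}

\end{document}
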